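# Stability of Entire Clusters in Persistence-Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a function on a graph is perturbed by $\varepsilon$, its persistence diagram moves by at most $\varepsilon$. The clusters built from this diagram behave much worse: only their tops are stable, and the rest may change sides under an arbitrarily small perturbation. We ask whether every algorithm producing such clusters must be unstable, and we show that the answer is no.

Our randomized algorithm returns one connected cluster per prominent peak. It joins each point to its peak, inside its cluster, at a height within a tolerance $\sigma$ of the best possible. With $k$ peaks, a perturbation of size $\varepsilon$ changes the cluster of a given point with probability at most $\frac{\varepsilon}{\sigma}\left(\log\frac{\sigma}{\varepsilon}\right)^{20+8\log\log 2k}$. This bound depends neither on the graph nor on its size. Randomness is necessary, no algorithm can beat the order $\frac\varepsilon\sigma\log k$, and adding independent noise to the input gives no uniform bound at all.

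The guarantee survives resampling. Hence every Lipschitz density with a well-separated diagram and compact superlevel-sets has a soft clustering that can be estimated, up to logarithms, as accurately as its diagram.

**Key-words:** clustering, topological persistence, stability, soft clustering, random partitions.

## 1 Introduction

The algorithm of Chazal, Guibas, Oudot and Skraba [7], now known as ToMATo, clusters the vertices of a graph by climbing a density estimate $f$ and merging the peaks of low prominence. It has two outputs, a persistence diagram and a partition, and their guarantees are of very different strengths. The diagram is $1$-Lipschitz in $f$ for the supremum norm, on every graph [9]. The partition is controlled only above the levels at which the clusters meet [7, Theorem 4.9]. Below these levels, a small hill with two almost equally high exits can be sent to either side by a tiny perturbation [7, Figure 5].

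Later stability theorems for persistence-based clusters also concern their parts above a merge level [1, 14]. Entire basins of attraction can be estimated when the density is a fixed Morse function whose derivatives are estimated too [2, 8]. Such results cannot be uniform in $f$, because of the same example.

The authors of [7] close by proposing a *soft* clustering, obtained by running their algorithm on random perturbations of the input, and they leave its stability open. Averaging over perturbations is a general way of stabilizing topological computations [3], but the resulting bounds in the supremum norm deteriorate with the number of input values. Bonis and Oudot [4] define memberships through a random walk instead, and prove their convergence for a fixed smooth density.

Rather than analyzing one more procedure, we ask what any procedure can achieve:

> *Can one choose clusters of the kind produced by persistence-based clustering so that they are stable in their entirety, uniformly over all graphs, as the diagram is?*

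The kind of cluster matters, since a partition that ignores $f$ is trivially stable. We retain the following property of ToMATo: each point is joined to its peak, *inside its own cluster*, by a walk whose lowest point is as high as that of any walk to any prominent peak. We call a clustering *$\sigma$-faithful* if this holds up to an error $\sigma$.

The words "inside its own cluster" make the problem difficult. Each point could stably pick a suitable peak through a soft maximum [10], but the clusters would be disconnected. Randomly shifted Voronoi cells [13] are connected, but they rely on a cost that is additive along walks, and such a cost multiplies a perturbation by the length of the walk. The largest descent along a walk is insensitive to its length, but it is not additive.

**Our contributions.** We give a randomized algorithm whose output is always $\sigma$-faithful, and whose modulus of stability is $\Phi_k(\varepsilon/\sigma)$, where

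$$\Phi_k(\eta)=\eta\,\Big(\log\frac1\eta\Big)^{20+8\log\log 2k}$$

(Theorems 4.5 and 4.10). To our knowledge, no modulus independent of the graph was known for faithful clusters, however slow. For fixed $k$, ours is optimal up to a power of the logarithm (Proposition 4.11). By contrast, ToMATo with independent noise has no such modulus (Proposition 4.12). Our bound also compares runs on different graphs, which yields a convergence theorem for entire clusters with no smoothness beyond the Lipschitz condition (Theorem 5.1).

The algorithm grows the clusters in rounds, using a cost that is additive up to one unit. Every round keeps only the decisions that hold with a margin. The main point is that a round does not amplify perturbations at all, while the probability of remaining undecided decays doubly exponentially.

Several ingredients are borrowed. The random shifts come from Miller, Peng and Xu [13]. The use of a random threshold at a logarithmic price is in the spirit of Calinescu, Karloff and Rabani [6]. Our lower bound is a fixed-scale variant of one for soft maxima by Epasto et al. [10]. Comparing runs that share their random choices is standard in the study of replicable and Lipschitz algorithms [11, 12].

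## 2 Mathematical Background

All input functions are non-negative, graphs are finite, logarithms are natural, and $\max\emptyset=\sup\emptyset=0$. A *walk* is a sequence of adjacent vertices in a graph, possibly reduced to one vertex, or a continuous path in a manifold.

### 2.1 Pass heights and prominent peaks

The *pass height* $\omega(x,y)$ of $f$ is the supremum of $\min_\gamma f$ over the walks $\gamma$ from $x$ to $y$. We have $\omega(x,x)=f(x)$ and

$$\omega(x,z)\ge\min\{\omega(x,y),\omega(y,z)\}.\tag{1}$$

Given points $m_1,\dots,m_k$, called *seeds*, we set

$$\omega_i=\omega(\cdot,m_i),\qquad F=\max_i\omega_i,\qquad \alpha_i=\max_{j\ne i}\omega(m_i,m_j).$$

Thus $F(x)$ is the level at which $x$ gets connected to a seed, and $\alpha_i$ is the level at which $m_i$ meets another seed. By (1),

$$\omega_i(x)>\alpha_i\ \Longrightarrow\ \omega_j(x)\le\alpha_i\ \text{ for all } j\neq i.\tag{2}$$

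**Definition 2.1** *The function $f$ is $(d_1,d_2)$-separated, with seeds $m_1,\dots,m_k$, if $f(m_i)\ge\alpha_i+d_2$ for all $i$ and $f\le F+d_1$ everywhere.*

If the diagram of $f$ is $(d_1,d_2)$-separated in the sense of [7, Definition 4.2], then its prominent peaks are such seeds. On a graph, call *$\tau$-peaks* the peaks whose prominence and height are both at least $\tau$, ties being broken by a fixed order. These are the peaks retained by ToMATo, and they make any function $(\tau,\tau)$-separated.

In both cases, the first inequality holds because the lower of two seeds has died by the time they are connected. The second holds because, when $f(x)>d_1$, the highest peak in the component of $x$ in $\{f\ge f(x)-d_1\}$ is a seed.

### 2.2 Faithful clusterings

**Definition 2.2** *Disjoint vertex sets $C_1,\dots,C_k$ covering $\{F>0\}$ form a $\sigma$-faithful clustering if every $x\in C_i$ is joined to $m_i$ by a walk in $C_i$ on which $f\ge F(x)-\sigma$.*

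Vertices with $F=0$ may be left out as outliers. A top-down sweep such as ToMATo achieves $\sigma=0$, since it attaches $x$ to a prominent cluster as soon as level $F(x)$ is reached.

Faithful clusters have the expected shape. They are connected. By (2), $C_i$ contains the top part $\{\omega_i>\alpha_i+\sigma\}$. If $f$ is $(d_1,d_2)$-separated, then all peaks of $f|_{C_i}$ but one have prominence at most $d_1+\sigma$.

A random clustering defines a soft clustering through the *membership vectors* $p(x)=(\mathrm P[x\in C_i])_i$. We compare these in the total variation distance $\mathrm d_{TV}$.

### 2.3 Cores and truncated heights

Suppose that $f(m_i)\ge\alpha_i+\sigma$ for all $i$, where $\sigma>0$. The positions of the seeds are unstable, so we cut off the tops of the peaks:

$$K_i=\{\omega_i\ge\alpha_i+\sigma\},\qquad h_i=\min\{\omega_i,\alpha_i+\sigma\},\qquad H=\max_i h_i.$$

By (2), the *cores* $K_i$ are disjoint and $H=\alpha_i+\sigma$ on $K_i$. Outside the cores, $H=F$. Everywhere, $H\le F\le f$.

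**Lemma 2.3** *In a graph, every vertex $x$ with $H(x)>0$ is joined to a core by a walk along which $H$ is non-decreasing.*

**Proof.** On a walk realizing $F(x)$, every vertex has $F\ge F(x)$. Follow it to its seed, or to the first vertex where $F$ is larger, and in the latter case repeat from there. This gives a walk to a seed along which $F$ is non-decreasing. Cut it at its first vertex in a core, say $K_i$. The preceding vertex $z$, if any, has $H(z)\le f(z)<\alpha_i+\sigma$, since otherwise it would lie in $K_i$. □

## 3 Algorithm

The input is a graph, a function $f$ on its vertices, and parameters $\tau\ge\sigma>0$. The seeds are the $\tau$-peaks. We assume that there are $k\ge2$ of them, as there is nothing to decide otherwise. Set

$$\Lambda=140\log^2(2k),\qquad q_\ell=\Lambda^{-(4/3)^\ell},\qquad s_\ell=\sigma q_\ell^3\qquad(\ell\ge0).$$

Then $s_{\ell+1}=q_\ell s_\ell$ and $q_\ell\le1/\Lambda<1/250$.

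Before round $\ell$, the algorithm holds *confidence functions* $a_1,\dots,a_k$ with values in $[0,s_\ell]$ and disjoint supports. A vertex is *settled with label $i$* if $a_i(x)=s_\ell$.

**Procedure 1** `Clustering`

1. Compute the $\tau$-peaks, the levels $\alpha_i$, and the functions $h_i$ and $H$.
2. Set $a_i\leftarrow\max\{h_i-\alpha_i-\sigma+s_0,\ 0\}$ for all $i$.
3. For $\ell=0,1,\dots$, while some vertex with $H>0$ is unsettled, set $a\leftarrow$ `Round`$(a,s_\ell,q_\ell)$.

**Output:** the sets $C_i$ of vertices settled with label $i$.

A round with parameters $(s,q)$ draws the following fresh independent variables:

- a threshold $u$, uniform in $[s/2,3s/4]$;
- offsets $e_1,\dots,e_k\in[0,s/4]$, with density proportional to $\exp(-\gamma e)$, where $\gamma=8\log(2k)/s$;
- shifts $w_1,\dots,w_k$, such that each $qw_i$ has the standard Gumbel distribution.

For $|t|\le s/8$, an *$(i,t)$-route* is a walk such that:

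- **(R1)** its last vertex satisfies $a_i>u-e_i+t$;
- **(R2)** all its vertices satisfy $H>s-u+t$, and $a_j\le u-e_j-t$ for all $j\ne i$.

The *drop* of a walk $x_0,\dots,x_r$ is $\max_{\mu\le\nu}\big(H(x_\mu)-H(x_\nu)\big)$. The *cost* of an $(i,t)$-route is the least $N\ge0$ such that the route is a concatenation of $N+1$ walks, each of drop at most $u-t$. It is $+\infty$ if there is no such $N$. We write $c_i^t(x)$ for the least cost of an $(i,t)$-route starting at $x$, and $+\infty$ if there is none.

In words, a route must reach the territory of $i$ while avoiding the other territories, and it pays for substantial descents only. All the requirements tighten as $t$ grows, so $c_i^t$ is non-decreasing in $t$.

**Procedure 2** `Round`$(a,s,q)$

1. Draw $u$, $(e_i)$ and $(w_i)$.
2. For $t\in[0,s/8]$, let
$$W_i^t=\{x:\ w_i-c_i^t(x)>w_j-c_j^{-t}(x)\ \text{ for all } j\ne i\}.$$
3. Let $A_i^t$ be the set of starting points of the $(i,t)$-routes that have cost at most $q^{-2}$ and are contained in $W_i^t$.
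4. Let $b_i(x)=\sup\{t\in[0,s/8]:x\in A_i^t\}$.

**Output:** the functions $a_i^+=\min\{b_i,qs\}$.

The sets $W_i^t$ and $A_i^t$ shrink as $t$ grows, and the sets $W_1^0,\dots,W_k^0$ are disjoint.

**Running time.** With $n$ vertices, the sets above change at $O(n^2+nk)$ values of $t$. For each value, the costs are shortest-path distances between states made of a vertex and the running maximum of $H$ on the current piece. A round therefore takes polynomially many operations on reals. By Lemma 4.4 below, $O(\log\log(n+\sigma/H_{\min}))$ rounds suffice with probability $1-1/n$, where $H_{\min}$ is the least positive value of $H$.

## 4 Theoretical Guarantees

Probabilities refer only to the random choices of the algorithm. In the analysis we let the loop run forever, which by Lemma 4.2 does not change the output.

### 4.1 Overview of the results

**Result 1 (Theorem 4.5)** *The algorithm stops almost surely, and its output is $\sigma$-faithful.*

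**Result 2 (Theorem 4.10)** *If a well-separated function is perturbed by $\varepsilon$, then each vertex with $F\ge\sigma$ keeps its label with probability at least $1-\Phi_k(\varepsilon/\sigma)$.*

Both follow from three properties of a round. It preserves the shape of the clusters (Section 4.2), it settles any given vertex with high probability (Section 4.3), and it does not increase the discrepancy between two runs (Section 4.4). Section 4.5 contains the negative results.

### 4.2 Preserving the shape of the clusters

**Definition 4.1** *A set $A\supseteq K_i$ is $\lambda$-anchored at $K_i$ if every $x\in A$ is joined to $K_i$ by a walk in $A$ on which $H\ge H(x)-\lambda$. Functions $a_1,\dots,a_k$ with values in $[0,s]$ form a draft of scale $s$ and loss $\lambda$ if their supports are disjoint subsets of $\{H\ge s\}$, and $\{a_i>t\}$ is $\lambda$-anchored at $K_i$ for all $i$ and all $t\in[0,s)$.*

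The initial functions form a draft of scale $s_0$ and loss $0$. Indeed, $\{a_i>t\}=\{\omega_i>\alpha_i+\sigma-s_0+t\}$. By (2), these sets are disjoint for distinct $i$, and $H=h_i\ge s_0$ on the $i$-th one. Moreover, $\omega_i\ge\omega_i(x)$ along any walk realizing $\omega_i(x)$.

Until the end of Section 4.3, $(s,q)$ is one of the pairs $(s_\ell,q_\ell)$, and $a$ is a fixed draft of scale $s$ and loss $\lambda$.

**Lemma 4.2** *For all $t\in[0,s/8]$, we have $\{a_i>u-e_i+t\}\subseteq A_i^t$. In particular, a vertex settled with label $i$ has $b_i=s/8$ and stays settled with that label. Moreover, $a^+$ is a draft of scale $qs$ and loss $\lambda+2q\sigma$.*

**Proof.** All the thresholds $u-e_j\pm t$ lie in $[s/8,7s/8]$. Suppose that $a_i(x)>u-e_i+t$. Then $H(x)\ge s$ and $a_j(x)=0$ for $j\neq i$, so the one-vertex walk at $x$ is an $(i,t)$-route of cost $0$. For $j\ne i$, condition (R2) forbids any $(j,-t)$-route from containing $x$, so $c_j^{-t}(x)=+\infty$. Hence $x\in W_i^t$ and $x\in A_i^t$.

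Now let $x\in A_i^t$, and take a route witnessing this. Its suffixes are witnesses too, so it lies in $A_i^t$. Along it, $H\ge H(x)-(q^{-2}+1)s\ge H(x)-2q\sigma$. It ends in $\{a_i>u-e_i+t\}$, which is a $\lambda$-anchored subset of $A_i^t$. So $A_i^t$ is $(\lambda+2q\sigma)$-anchored. For $t<qs$, the same holds for $\{a_i^+>t\}=\bigcup_{t'>t}A_i^{t'}$.

Finally, the support of $a_i^+$ lies in $W_i^0$, where $H>s-u\ge qs$. □

### 4.3 Settling a vertex

We first show that a lead of one unit at $x$ secures a whole route.

**Lemma 4.3** *Let $t\in[0,s/8]$. If $c_i^t(x)\le q^{-2}$ and*

$$w_i-c_i^t(x)-1>w_j-c_j^{-t}(x)\quad\text{for all } j\ne i,\tag{3}$$

*then $x\in A_i^t$.*

**Proof.** Take an $(i,t)$-route from $x$ of cost $N=c_i^t(x)$, stopped at its first vertex satisfying (R1). We must show that each of its vertices $y$ lies in $W_i^t$. For the last vertex, this is Lemma 4.2.

Any other vertex $y$ splits the route into a prefix made of $N_1+1$ pieces and a suffix made of $N_2+1$ pieces, with $N_1+N_2=N$. In particular $c_i^t(y)\le N_2$. On the prefix we have $a_l\le u-e_l+t$ for every $l$, including $l=i$. So the prefix can be prepended to any $(j,-t)$-route from $y$, which gives $c_j^{-t}(x)\le N_1+1+c_j^{-t}(y)$. By (3), for $j\ne i$,

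$$w_j-c_j^{-t}(y)\le w_j-c_j^{-t}(x)+N_1+1<w_i-N_2\le w_i-c_i^t(y).\qquad\square$$

The next lemma is the main estimate. The difficulty is that raising $u$ shrinks the obstacles and the target together, so the costs can oscillate arbitrarily often as $u$ varies. The offsets serve to separate these two effects.

**Lemma 4.4** *If $H(x)\ge s$ and $qs\le t\le s/16$, then $\mathrm P[\max_i b_i(x)<t]\le\Lambda t/s$.*

**Proof.** For $v\in[s/2-t,\,3s/4+t]$ and $r\in\mathbb R$, define $\Gamma_i(v,r)$ like $c_i^0(x)$, with $u$ replaced by $v$ and with (R1) replaced by $a_i>v-e_i+r$. Then

$$c_i^t(x)=\Gamma_i(u-t,2t),\qquad c_i^{-t}(x)=\Gamma_i(u+t,-2t).$$

Let $z_i(v,r)=\exp(-q\,\Gamma_i(v,r))\in[0,1]$ and $Z=\sum_i z_i$. We claim that

$$1\le Z(v,r)\le k\qquad\text{for } r\le0.\tag{4}$$

Indeed, $0<v-e_i<s$ for all $i$, and $a_i=s$ on $K_i$. So we can stop the walk of Lemma 2.3 at its first vertex where $a_i>v-e_i$ for some $i$. The other $a_j$ vanish at this vertex, and the walk shows that $\Gamma_i(v,r)=0$.

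*Step 1: moving the targets.* We show that, for fixed $v$ and $r\le0$,

$$\mathrm E\left[1-\frac{Z(v,r+2t)}{Z(v,r)}\right]\le8\gamma t.\tag{5}$$

Fix $i$ and condition on the offsets other than $e_i$. Write $z(e)$ and $Y(e)$ for the values of $z_i(v,r)$ and $\sum_{j\ne i}z_j(v,r)$ when $e_i=e$. Raising $e$ enlarges the target of $i$, which is an obstacle for the other labels. So $z$ is non-decreasing and $Y$ is non-increasing. Also, $z_i(v,r+2t)=z(e_i-2t)$ when $e_i\ge2t$.

Set $\varphi=z/(1+Y)$ on $[0,s/4]$, and $\varphi=0$ on the negative reals. By (4), $(1+Y)/2\le z+Y\le1+Y$. Together with the monotonicity of $Y$, this gives

$$\frac{z_i(v,r)-z_i(v,r+2t)}{Z(v,r)}\le2\big(\varphi(e_i)-\varphi(e_i-2t)\big),\qquad \varphi(e_i)\le\frac{z_i(v,r)}{Z(v,r)}\le1.$$

A change of variable in the exponential density yields

$$\mathrm E\,\varphi(e_i-2t)=\exp(-2\gamma t)\ \mathrm E\big[\varphi(e_i)\mathbf 1_{e_i\le s/4-2t}\big].$$

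On $[s/8,s/4]$, the density of $e_i$ is at most $\frac{\gamma/(2k)}{1-(2k)^{-2}}\le\gamma/k$. Therefore

$$\mathrm E\big[\varphi(e_i)-\varphi(e_i-2t)\big]\le2\gamma t\ \mathrm E\left[\frac{z_i(v,r)}{Z(v,r)}\right]+\frac{2\gamma t}{k}.$$

Removing the conditioning and summing over $i$ proves (5).

*Step 2: moving the threshold.* Put

$$Z^-=Z(u-t,2t),\quad Z_1=Z(u-t,0),\quad Z_2=Z(u+t,0),\quad Z^+=Z(u+t,-2t).$$

Monotonicity in $r$ gives $Z^-\le Z_1$ and $Z_2\le Z^+$. We also have $Z_1\le Z^+$, because these two sums involve the same targets, and all the other constraints are weaker in $Z^+$. Hence

$$1-\frac{Z^-}{Z^+}\le\Big(1-\frac{Z^-}{Z_1}\Big)+\Big(1-\frac{Z_1}{Z^+}\Big)\le\Big(1-\frac{Z^-}{Z_1}\Big)+\log\frac{Z^+}{Z_2}+\log\frac{Z_2}{Z_1}.$$

We bound the expectations of the three terms on the right.

- The first is at most $8\gamma t$, by (5).
- For $\rho\in[1/k,1]$ we have $-\log\rho\le(1-\rho)(1-\log\rho)\le(1-\rho)(1+\log k)$. By (4) and (5), the second is thus at most $8\gamma t(1+\log k)$.
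- Given the offsets, $\psi=\log Z(\cdot,0)$ takes its values in $[0,\log k]$. As $u$ is uniform on an interval of length $s/4$, the third is $\mathrm E[\psi(u+t)-\psi(u-t)]\le 8(t/s)\log k$.

Since $k\ge2$, we have $2+\log k\le2\log(2k)$ and $8\log k\le6\log^2(2k)$. So

$$\mathrm E\big[1-Z^-/Z^+\big]\le134\log^2(2k)\,t/s.\tag{6}$$

*Step 3: drawing the shifts.* Condition on $u$ and the offsets. The classical Gumbel identity states that $i$ maximizes $w_j-y_j$ with probability $\exp(-qy_i)/\sum_j\exp(-qy_j)$. So (3) holds with probability at least $\exp(-q-qc_i^t(x))/Z^+$. These events are disjoint for distinct $i$. Summing over the labels with $c_i^t(x)\le q^{-2}$, we find that Lemma 4.3 applies to some label with probability at least

$$\exp(-q)\,\frac{Z^--k\exp(-1/q)}{Z^+}\ \ge\ \frac{Z^-}{Z^+}-2q.$$

Here we used $Z^+\ge1$ and $k\exp(-1/q)\le q$, which follows from $1/q\ge\Lambda$. In that case $\max_ib_i(x)\ge t$. Since $q\le t/s$, the lemma follows from (6). □

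**Theorem 4.5** *Procedure 1 stops almost surely, and its output is a $\sigma$-faithful clustering.*

**Proof.** Let $H(x)>0$, which is equivalent to $F(x)>0$. For large $\ell$ we have $H(x)\ge s_\ell$. By Lemma 4.4 with $t=s_{\ell+1}$, the vertex $x$ is then unsettled after round $\ell$ with probability at most $\Lambda q_\ell$, which tends to $0$. Settled vertices stay settled, so the procedure stops almost surely.

By Lemma 4.2, the loss never exceeds $2\sigma\sum_\ell q_\ell\le4\sigma/\Lambda\le\sigma$. As the graph is finite, $C_i=\{a_i>t\}$ for $t$ close enough to the final scale. So $C_i$ is $\sigma$-anchored at $K_i$.

For $y\in K_i$, a walk realizing $\omega_i(y)=F(y)$ stays in $K_i$, so it meets the requirement of Definition 2.2. Any other $x\in C_i$ lies outside all the cores. It is joined in $C_i$ to some $y\in K_i$ by a walk on which $f\ge H\ge F(x)-\sigma$. Since $F(y)\ge H(y)\ge F(x)-\sigma$, we can continue from $y$ to $m_i$ as before. □

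### 4.4 Comparing two runs

Consider two inputs, possibly on different graphs, with the same $\sigma$ and the same number $k$ of seeds. Objects attached to the second one carry a tilde. We *couple* the two runs by using the same variables $u,e_i,w_i$ in each round. The following notion is an approximate form of stuttering bisimulation [5].

**Definition 4.6** *A relation $\sim$ between the two vertex sets is an $\varepsilon$-correspondence if:*

- **(C1)** *$|\alpha_i-\tilde\alpha_i|\le\varepsilon$ and $|h_i(x)-\tilde h_i(\tilde x)|\le\varepsilon$, for all $i$ and all $x\sim\tilde x$.*
- **(C2)** *Whenever $x\sim\tilde x$, $H(x)>\varepsilon$, and $y$ is a neighbor of $x$, there is a walk from $\tilde x$ whose last vertex is related to $y$ and whose other vertices are related to $x$. The same holds with the two inputs exchanged.*

**Lemma 4.7** *Let $\sim$ be an $\varepsilon$-correspondence, and consider a coupled round of scale $s\ge16\varepsilon$. If $|a_i(x)-\tilde a_i(\tilde x)|\le2\varepsilon$ for all $i$ and all $x\sim\tilde x$, then the same holds for the $b_i$, and hence for the $a_i^+$.*

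**Proof.** Let $x\sim\tilde x$, and let $t$ and $t-2\varepsilon$ lie in $[-s/8,s/8]$. On an $(i,t)$-route from $x$ we have $H>s/8>\varepsilon$. Applying (C2) edge by edge gives a *shadow* walk from $\tilde x$. Its vertices are related, in order, to vertices of the route, and the two last vertices are related.

Related vertices have heights within $\varepsilon$ and confidences within $2\varepsilon$ of each other. So the shadow is an $(i,t-2\varepsilon)$-route, and the drop of each piece grows by at most $2\varepsilon$. Its cost is therefore no larger than that of the route. By symmetry,

$$\tilde c_i^{\,t-2\varepsilon}(\tilde x)\le c_i^t(x),\qquad c_i^{t-2\varepsilon}(x)\le\tilde c_i^{\,t}(\tilde x).$$

Now let $t\in[2\varepsilon,s/8]$ and $x\in W_i^t$. For $j\ne i$,

$$w_i-\tilde c_i^{\,t-2\varepsilon}(\tilde x)\ge w_i-c_i^t(x)>w_j-c_j^{-t}(x)\ge w_j-\tilde c_j^{\,-t+2\varepsilon}(\tilde x),$$

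so $\tilde x\in\tilde W_i^{t-2\varepsilon}$. Applying this to each vertex of a shadow shows that $x\in A_i^t$ implies $\tilde x\in\tilde A_i^{t-2\varepsilon}$. Thus $\tilde b_i(\tilde x)\ge b_i(x)-2\varepsilon$, and the other inequality is symmetric. □

**Proposition 4.8** *Let $\sim$ be an $\varepsilon$-correspondence with $0<\varepsilon\le\sigma/16$. If $x\sim\tilde x$ and $H(x)\ge s_0$, then the coupled runs give $x$ and $\tilde x$ the same label with probability at least $1-\Phi_k(\varepsilon/\sigma)$.*

**Proof.** Let $\theta=\log\log(\sigma/\varepsilon)\ge1$. Since $4\log\Lambda\le20+8\log\log 2k$, we have $\Lambda^{4\theta}\varepsilon/\sigma\le\Phi_k(\varepsilon/\sigma)$. If $s_0<64\varepsilon$, then $\Lambda^4\varepsilon/\sigma>1$ and there is nothing to prove.

Otherwise, let $\ell$ be the largest index with $s_\ell\ge64\varepsilon$, and let $t=s_{\ell+1}+2\varepsilon$. Then $t\le s_\ell/16$ and $t<66\varepsilon$. By (C1), the initial confidences of related vertices differ by at most $2\varepsilon$. By Lemma 4.7, this persists through round $\ell$. So if $b_i(x)\ge t$ in round $\ell$, then $\tilde b_i(\tilde x)\ge s_{\ell+1}$, and both vertices are settled with label $i$.

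If instead $\max_ib_i(x)<t$ in round $\ell$, then by Lemma 4.2 every earlier round has failed to settle $x$. We apply Lemma 4.4 to each round, conditionally on the previous ones. The probability of this event is at most

$$\Big(\prod_{l<\ell}\Lambda\frac{s_{l+1}}{s_l}\Big)\,\Lambda\frac{t}{s_\ell}=\Lambda^{\ell+1}\frac{t}{s_0}\le\Lambda^{\ell+5}\,\frac\varepsilon\sigma.$$

Finally, $s_\ell\ge\varepsilon$ gives $\log(\sigma/\varepsilon)\ge3(4/3)^\ell\log\Lambda\ge(4/3)^{\ell+5}$, whence $\ell+5\le4\theta$. □

To obtain correspondences, we must match the seeds. The next lemma is a variant of the known stability of cluster tops [7, 14]. We prove it in Appendix A.

**Lemma 4.9** *Let $f$ be $(d_1,d_2)$-separated and let $\tilde f$ be $(\tau,\tau)$-separated, each on a graph or a manifold. Let $\varepsilon\ge0$ satisfy*

$$d_1+\sigma+2\varepsilon\le\tau<d_2-2\varepsilon.\tag{7}$$

*Suppose that a relation between the two spaces satisfies $|\omega(x,y)-\tilde\omega(\tilde x,\tilde y)|\le\varepsilon$ whenever $x\sim\tilde x$ and $y\sim\tilde y$. Suppose also that, on both sides, every point of value greater than $\varepsilon$ is related to some point. Then the two functions have equally many seeds, and those of $\tilde f$ can be indexed so that (C1) holds.*

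**Theorem 4.10** *Let $f$ be a $(d_1,d_2)$-separated function with $k\ge2$ seeds on any graph, and let $\|f-g\|_\infty\le\varepsilon$, where $0<\varepsilon\le\sigma/16$ and (7) holds. Then $f$ and $g$ both have $k$ $\tau$-peaks. These can be indexed so that every vertex $x$ with $F(x)\ge\sigma$ gets the same label in the two coupled runs with probability at least $1-\Phi_k(\varepsilon/\sigma)$. In particular,*

$$\mathrm d_{TV}\big(p^f(x),p^g(x)\big)\le\Phi_k(\varepsilon/\sigma).$$

**Proof.** Take equality as the relation. It satisfies (C2), and the pass heights of $f$ and $g$ differ by at most $\varepsilon$. Lemma 4.9, with error $0$, shows that replacing the seeds of $f$ by its $\tau$-peaks changes neither the $\alpha_i$ nor the $h_i$. Applied to $f$ and $g$, it gives (C1). Since $F(x)\ge\sigma$ implies $H(x)\ge\sigma$, Proposition 4.8 concludes. □

On a connected graph, the restriction $F(x)\ge\sigma$ disappears if one first adds $\sigma$ to both functions.

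### 4.5 Limits on stability

**Proposition 4.11** *Let $k\ge3$ and $R=\lfloor\log_2(k+1)\rfloor-1$. There is a tree with $k$ seeds and a vertex $x$ with the following property. For every procedure returning random $\sigma$-faithful clusterings, every $\varepsilon>0$ and every $d_2>2\sigma$, there are $(2\sigma,d_2)$-separated functions $f,g$ with $\|f-g\|_\infty\le\varepsilon$, $F(x)\ge\sigma$, and*

$$\mathrm d_{TV}\big(p^f(x),p^g(x)\big)\ge\tfrac1{16}\min\{1,\ R\varepsilon/\sigma\}.$$

**Proof.** Join $x$ to each $m_i$ through a vertex $y_i$. For $z\in[0,2\sigma]^k$, set $f(x)=3\sigma$, $f(y_i)=3\sigma-z_i$ and $f(m_i)=3\sigma+d_2$. Let $p(z)$ be the membership vector of $x$. Faithfulness forces $p_i(z)=0$ when $z_i>\min_jz_j+\sigma$. Averaging over the permutations of the branches preserves this constraint and does not increase the modulus of continuity. So we may assume that $p$ commutes with permutations.

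Choose disjoint index sets $I_0,\dots,I_R$ with $|I_r|=2^r$, and let $\Delta=2\sigma/R$. Put $z_i=r\Delta$ on $I_r$, and $z_i=2\sigma$ elsewhere. The masses $P_r$ that $p(z)$ gives to the sets $I_r$ satisfy $P_R=0$ and $\sum_{r<R}P_r=1$.

Exchanging $I_{r-1}$ with half of $I_r$ moves $z$ by $\Delta$, and moves $p(z)$ by $|P_{r-1}-P_r/2|$ in total variation. These amounts sum to at least $1/2$ over $r=1,\dots,R$. Exchanges of equal parity involve disjoint indices, so they can be made simultaneously. One parity therefore gives a vector $z'$ with $\|z-z'\|_\infty\le\Delta$ and $\mathrm d_{TV}(p(z),p(z'))\ge1/4$. It remains to divide the segment $[z,z']$ into $\lceil\Delta/\varepsilon\rceil$ equal steps. □

For a deterministic procedure, this means that $x$ changes cluster under arbitrarily small perturbations. If many leaves of value $\sigma$ are attached to $x$, they all change with it.

We now turn to the soft clustering proposed in [7], with independent perturbations of the function values. It fails even if the law of the noise is tuned to the graph.

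**Proposition 4.12** *Let $0<\varepsilon\le\sigma$, $\tau>0$ and $\eta\in(0,1)$. There are a graph and two functions $f,g$ on it, with the same two peaks and $\|f-g\|_\infty=\varepsilon$, such that the following holds. For any atomless law on $[-\sigma,\sigma]$, run ToMATo with threshold $\tau$ after adding independent noise of that law to the values. Then some vertex with $F\ge\sigma$ joins the first cluster with probability $1/2$ for $f$, and at least $1-\eta$ for $g$.*

**Proof.** Fix integers $T\ge2/\eta$ and $R>2\sigma/\varepsilon$. Take two peaks of value $9\sigma+\tau$ and vertices $x_1,\dots,x_R$ of value $2\sigma$. Join $x_r$ to each peak through $T^{2r-1}$ parallel vertices of value $5\sigma$. This defines $f$. To get $g$, add $\varepsilon$ on the neighbors of the first peak.

Whatever the noise, there are exactly two peaks and they are not merged. So $x_r$ joins the side of its highest neighbor. For $f$, each side has probability $1/2$.

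Let $\xi$ denote the noise, and choose $-\sigma=y_0\le\dots\le y_R\le\sigma$ with $\mathrm P[\xi>y_r]=T^{-2r}$. Some $r$ satisfies $y_r-y_{r-1}<\varepsilon$. The maximum of $T^{2r-1}$ copies of $\xi$ exceeds $y_r$ with probability at most $1/T$. It is at most $y_{r-1}$ with probability at most $\exp(-T)\le1/T$. So, for $g$, the first side wins at $x_r$ with probability at least $1-2/T$. □

## 5 Application to Sampled Densities

Let $\mathbb X$ be a connected Riemannian manifold with geodesic distance $\mathrm d$. Let $f$ be a $c$-Lipschitz density whose superlevel-sets of positive height are compact, and which is $(d_1,d_2)$-separated with $k\ge2$ seeds. Fix $\sigma>0$ and $\tau$ with $d_1+\sigma<\tau<d_2$.

An *input of accuracy $\varepsilon$* consists of a finite set $L\subset\mathbb X$, its Rips graph of some parameter $\delta>0$, and a function $\hat f$ on $L$, such that:

- every point of $\{f\ge c\delta\}$ lies within distance $\delta/4$ of $L$;
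- $c\delta+\max_L|\hat f-f|\le\varepsilon/4$.

The Rips graph joins the points at distance at most $\delta$. These are the conditions under which [7] approximates the diagram of $f$ within $O(\varepsilon)$. For $n$ independent samples from $f$ and fixed $\delta$, the first one fails with probability exponentially small in $n$ [7, Lemma 4.3].

**Theorem 5.1** *Let $0<\varepsilon\le\sigma/16$ satisfy (7). Every input of accuracy $\varepsilon$ has $k$ $\tau$-peaks, which can be indexed by the seeds of $f$ so that:*

*(i) If $L,L'$ are two such inputs, and if $x\in L$ and $x'\in L'$ satisfy $F(x)\ge\sigma$ and $\mathrm d(x,x')\le\varepsilon/(2c)$, then the coupled runs give $x$ and $x'$ the same label with probability at least $1-\Phi_k(\varepsilon/\sigma)$.*

*(ii) There is a soft clustering $p$ of $\{F\ge\sigma\}\subseteq\mathbb X$, independent of $\varepsilon$ and of the input, such that*

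$$\mathrm d_{TV}\big(p^L(x),p(x)\big)\le\Phi_k(\varepsilon/\sigma)\qquad\text{for all } x\in L\cap\{F\ge\sigma\}.$$

**Proof.** We first compare one input with $\mathbb X$. Relate a point of $\mathbb X$ to a point of $L$ when they are within distance $\delta/4$. Then every point of $L$, and every point of $\{f>\varepsilon/4\}$, is related to some point.

A walk in the graph gives a path between any points related to its ends, staying within $\delta$ of its vertices. Conversely, take a path in $\{f\ge c\delta\}$ and pick points along it at consecutive distances at most $\delta/2$. Replacing them by related points of $L$ gives a walk, whose ends can be any points related to those of the path. Each operation lowers the minimum value by at most $\varepsilon/4$. Paths leaving $\{f\ge c\delta\}$ need not be considered, as pass heights are non-negative and $c\delta\le\varepsilon/4$.

So Lemma 4.9 applies with error $\varepsilon/4$. It indexes the $\tau$-peaks so that $|\alpha_i^L-\alpha_i|\le\varepsilon/4$, and $|h_i^L-h_i|\le\varepsilon/4$ on $L$.

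Now consider two inputs, with parameters $\delta$ and $\delta'$. Relate $x\in L$ to $x'\in L'$ when $\mathrm d(x,x')\le D$, where $D=\varepsilon/(2c)\ge2\max\{\delta,\delta'\}$. We have $\omega(x,y)\ge f(x)-c\,\mathrm d(x,y)$, so by (1) each $h_i$ is $c$-Lipschitz on $\mathbb X$. Condition (C1) follows.

To check (C2), let $H^L(x)>\varepsilon$. Then $f(x)>3\varepsilon/4$, so the ball of radius $D$ around $x$ lies in $\{f\ge c\delta'\}$. Choose $z^*\in L'$ within $\delta'/4$ of $x$. This point is related to every neighbor of $x$. Let $z\in L'$ be related to $x$.

- If $\mathrm d(z,x)\le3\delta'/4$, then $z$ is equal or adjacent to $z^*$.
- Otherwise, an almost shortest path from $z$ to $x$ contains a point $y$ with $\mathrm d(z,y)\le3\delta'/4$ and $\mathrm d(y,x)\le\mathrm d(z,x)-\delta'/2$. A point of $L'$ within $\delta'/4$ of $y$ is adjacent to $z$, and it is closer to $x$ than $z$ is by at least $\delta'/4$.

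Iterating from $x'$ gives the required walk. The relation is thus an $\varepsilon$-correspondence. If $F(x)\ge\sigma$, then $H^L(x)\ge\sigma-\varepsilon/4\ge s_0$, and (i) follows from Proposition 4.8.

For (ii), fix $x$ with $F(x)\ge\sigma$. By compactness, there are inputs $L_n\ni x$ whose accuracies tend to $0$. By (i), the vectors $p^{L_n}(x)$ form a Cauchy sequence. Call its limit $p(x)$. For large $n$, the input $L_n$ also has accuracy $\varepsilon$. Applying (i) to $L$ and $L_n$, and letting $n\to\infty$, gives the bound. □

The rate depends on the manifold, its dimension and the density only through $\varepsilon/\sigma$ and $k$. The limit $p$ is in general not the partition into gradient basins. Those basins need not exist for a Lipschitz density, and when they exist they obey no bound of this kind.

## 6 Conclusion

The instability of persistence-based clusters below their merge levels can be removed. With randomness and a tolerance on pass heights, entire clusters are almost as stable as the diagram, on every graph and under resampling, and they remain connected and essentially unimodal.

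Two limitations remain. First, our upper and lower bounds differ by a power of $\log(\sigma/\varepsilon)$, which comes from paying a factor $\Lambda$ in each round. We do not know whether the order $(\varepsilon/\sigma)\log k$ can be attained. Second, our constants are large, and the algorithm, though polynomial, is much slower than ToMATo. We have not tested it on data, and a near-linear procedure with a comparable guarantee remains to be found.

## A Appendix — Proof of Lemma 4.9

All seeds have values greater than $\varepsilon$. So we can choose a point $n_i$ related to each seed $m_i$ of $f$, and a point $x_j$ related to each seed $\tilde m_j$ of $\tilde f$. Since $\omega(x,x)=f(x)$, related points have values within $\varepsilon$ of each other.

Let $\pi(j)$ be an index $i$ maximizing $\omega(x_j,m_i)$. Then

$$\omega(x_j,m_{\pi(j)})=F(x_j)\ge f(x_j)-d_1\ge\tilde\alpha_j+\tau-\varepsilon-d_1.$$

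By (7), it follows that

$$\tilde\omega(\tilde m_j,n_{\pi(j)})\ge\tilde\alpha_j+\sigma.\tag{8}$$

The map $\pi$ is injective. Indeed, if $\pi(j)=\pi(l)$ with $j\ne l$, then (1) and (8) give $\tilde\omega(\tilde m_j,\tilde m_l)\ge\min\{\tilde\alpha_j,\tilde\alpha_l\}+\sigma$, contrary to the definition of the $\tilde\alpha$'s.

It is also surjective. For any $i$, (7) gives

$$\tilde F(n_i)\ge\tilde f(n_i)-\tau\ge\alpha_i+d_2-\varepsilon-\tau>\alpha_i+\varepsilon.$$

So some $j$ satisfies $\omega(m_i,x_j)>\alpha_i$, and then $\pi(j)=i$ by (2). We reindex the seeds of $\tilde f$ so that $\pi$ is the identity.

For $i\ne j$, inequality (8) shows that $\tilde\omega(\tilde m_i,n_i)$ and $\tilde\omega(\tilde m_j,n_j)$ both exceed $\tilde\omega(\tilde m_i,\tilde m_j)$. By (1), this forces $\tilde\omega(\tilde m_i,\tilde m_j)=\tilde\omega(n_i,n_j)$, which is within $\varepsilon$ of $\omega(m_i,m_j)$. Hence $|\alpha_i-\tilde\alpha_i|\le\varepsilon$.

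Finally, (1) and (8) give $\tilde h_i(\tilde x)=\min\{\tilde\omega(\tilde x,n_i),\ \tilde\alpha_i+\sigma\}$. This is within $\varepsilon$ of $h_i(x)$ whenever $x\sim\tilde x$. □
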